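\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newenvironment{contexample}{\addtocounter{example}{-1}\begin{example}[continued]}{\end{example}}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Rateless Private Information Retrieval on Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) of one of $m$ MDS coded files from nodes that respond at unknown speeds and may stop at any moment. We construct a one-round, zero-error scheme that combines partial responses of unequal lengths. It applies to every linear MDS code when nodes do not collude, and to generalized Reed--Solomon codes when they do. Without collusion, or with replicated data, the same queries attain the exact minimum download for every number of equally fast responsive nodes, and are within a factor $1+O(1/m)$ of the minimum retrieval time for fixed unequal speeds. In these two cases we also show that, with the first property, a loss of order $1/m$ is in general unavoidable. The scheme needs a file size exponential in $m$.
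\end{abstract}

\section{Introduction}

A user who fetches a file from a distributed storage system (DSS) may not want the nodes to know which file it is. Private information retrieval (PIR) \cite{chor} hides this choice at the cost of extra download. When the files are stored with an MDS code, the cost is well understood if all the nodes answer \cite{TGE,BUcoded}. In practice some nodes are slow and some fail, and the user finds this out only after sending the queries.

Tajeddine and El Rouayheb \cite{TE} asked for a scheme that is efficient however many nodes fail. They measure the download divided by the file size, called the \emph{communication price of privacy} ($cPoP$). For an $(n,k)$ MDS code and non-colluding nodes, their scheme has $cPoP=\mu/(\mu-k)$ whenever $\mu>k$ nodes respond. This is optimal in the limit of many files. Their scheme uses a second round of queries to replace the missing responses, and it regards each node as either fully responsive or silent.

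\begin{example}\label{ex:intro}
Four nodes store $m=3$ files with the $(4,2)$ code over $GF(3)$ used in \cite{TE}. A file with halves $A$ and $B$ is stored as $A$, $B$, $A+B$, $A+2B$. The scheme of \cite{TE} has $cPoP=2$ with four responsive nodes and $cPoP=3$ with three. Suppose node $4$ sends about half of its response and then stalls. It is treated as unresponsive, and the other three nodes send as much as if it had sent nothing.
\end{example}

We would like the work of a slow node to count. In our scheme each node receives a single query and returns a stream of symbols, divided into $D$ levels. The user collects whatever arrives and stops once the completed levels add up to enough. We call such a scheme \emph{rateless}.

\begin{contexample}
Take $D=4$. A node completes levels $1,2,3,4$ after sending
\[
\frac{13}{54},\quad \frac{7}{16},\quad \frac{147}{250},\quad \frac{19}{27}
\]
times the file size. The user can decode as soon as the levels of the two slowest nodes add up to $4$. Table~\ref{tab:intro} lists the three ways in which this can happen, up to the order of the nodes. The costs $7/4$ and $19/9$ cannot be lowered even by a user who knows beforehand which nodes will respond.
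\end{contexample}

\begin{table}[t]
\centering
\caption{$cPoP$ in Example~\ref{ex:intro}. Symbols that a scheme discards are not counted.}
\label{tab:intro}
\begin{tabular}{|l|c|c|c|}
\hline
Node $4$ & Levels & This paper & Scheme of \cite{TE}\\\hline
keeps up & $(2,2,2,2)$ & $7/4$ & $2$\\
stalls midway & $(3,3,3,1)$ & $\approx 2.005$ & $3$\\
is silent & $(4,4,4,0)$ & $19/9$ & $3$\\\hline
\end{tabular}
\end{table}

\noindent{\em Related work:}
Let $t$ be the number of colluding nodes and put $\kappa=k+t-1$. Staircase-PIR \cite{staircase} achieves $cPoP=\mu/(\mu-t)$ for all $\mu$ in one round on replicated data. Zhu and Tang \cite{ZT} achieve $\mu/(\mu-\kappa)$ for all $\mu$ in one round on suitably coded data. They also treat secure storage, which we do not. Both schemes decode from equally long responses of the $\mu$ fastest nodes, and their cost does not depend on $m$. Rateless use of workers of different speeds has been studied for private matrix--vector multiplication in \cite{prac}.

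For finite $m$ and a known number $\mu$ of responsive nodes, the minimum $cPoP$ is $\sum_{s=0}^{m-1}(\kappa/\mu)^s$ if $k=1$ \cite{SJ,SJrobust} or $t=1$ \cite{BUcoded,SZ}. For $k,t\ge2$ this expression was conjectured in \cite{FGHK} and studied in \cite{lifting,holzbaur}, and it can be beaten for some parameters \cite{SJconj,squeeze}. Nodes that return wrong answers were considered in \cite{BUbyz,TGKFH}. Sun and Zhang \cite{SZ} recently obtained the cost \eqref{eq:cpop} below for generalized Reed--Solomon (GRS) codes with $b$ such nodes, when $\mu$ and $b$ are fixed in advance and $\mu-2b\ge kt$. Banawan and Ulukus \cite{BUasym} studied unequal downloads from replicated non-colluding nodes, with the proportions fixed in advance.

\noindent{\em Contributions:}
We construct a rateless scheme for any linear MDS code when $t=1$, and for GRS codes when $t\le n-k$. One set of queries has all the following properties.

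(i) \emph{Partial responses count.} The file can be decoded whenever the levels of the $n-\kappa$ slowest nodes add up to $D$ (Theorem~\ref{th:main}). For some speeds this is faster than the decoding rule of \cite{staircase,ZT} by a factor of about $\ln(n-\kappa)$.

(ii) \emph{The finite-$m$ cost is achieved universally.} With $\mu>\kappa$ equally fast nodes, the cost of \cite{TE,staircase,ZT} is multiplied by $1-(\kappa/\mu)^m$. More generally, the cost of \cite{SZ} is achieved for all $\mu$ and $b$ with $\mu-2b>\kappa$ at once, without the condition $\mu-2b\ge kt$ (Corollary~\ref{cor:equal}). It is the exact minimum if $t=1$ or $k=1$.

(iii) \emph{Not knowing the speeds costs little.} If $t=1$ or $k=1$, the retrieval time for fixed speeds is within a factor $1+O(1/m)$ of that of the best scheme designed for those speeds. For $n\ge\kappa+2$, no scheme with property (ii) can improve the order $1/m$ (Theorem~\ref{th:opt}).

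We claim no optimality when $k,t\ge2$. The scheme also needs far larger files than those of \cite{TE,ZT}, and we prove that its coefficients exist without giving a formula for them.

We borrow nested responses from \cite{staircase}, the alignment of unwanted files in a star product code from \cite{FGHK}, and sums over subsets of files, hidden by random invertible matrices, from \cite{SJ,SJrobust}. Independent cyclic shifts for the different files appear in \cite{ZTSL}. The new ingredients are a family of nested spaces that keeps the finite-$m$ saving at every level, and a dimension inequality for unequal levels. A theorem on non-commutative rank \cite{IQS} turns this inequality into a decoder.

\section{System Model and Main Results}

\noindent{\em DSS:}
Write $[n]=\{1,\dots,n\}$. We are given a linear $(n,k)$ MDS code over $GF(q)$ whose generator matrix has columns $g_1,\dots,g_n$. The files $X_1,\dots,X_m$ are independent uniform $\alpha\times k$ matrices over a finite extension $E$ of $GF(q)$, so each has $L=k\alpha$ symbols. Node $j$ stores the vector $W_j\in E^{m\alpha}$ obtained by stacking $X_1g_j,\dots,X_mg_j$. The scheme may choose $E$ and $\alpha$. A symbol of $E$ is a block of symbols of $GF(q)$, so this choice only fixes the file size and does not change the code.

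The code is GRS if its codewords are the vectors $(c_j\phi(\lambda_j))_{j\in[n]}$ with $\deg\phi<k$, for fixed distinct $\lambda_j$ and nonzero $c_j$. It is enough that this holds after extending the field. Thus every MDS code with $k=1$ is GRS.

\noindent{\em PIR:}
To retrieve $X_f$, the user draws queries $Q=(Q_1,\dots,Q_n)$ independently of the files. Node $j$ computes a fixed number of symbols of $E$ from $Q_j$ and $W_j$, and sends them in order. The scheme is \emph{$t$-private} if the joint distribution of any $t$ queries does not depend on $f$. The non-colluding case is $t=1$. Throughout, $\kappa=k+t-1<n$.

\begin{definition}[Decodable profile]
A profile $d=(d_1,\dots,d_n)$ is \emph{decodable} if, for every $f$ and every possible value of $Q$, the first $\lfloor d_jL\rfloor$ symbols from each node $j$ determine $X_f$. Its $cPoP$ is $\sum_jd_j$.
\end{definition}

For an integer $D\ge1$ and $l=0,\dots,D$, put
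\begin{equation}\label{eq:delta}
\rho_l=\frac{\kappa l}{D+\kappa l},\qquad \delta(l)=\frac lD\,\bigl(1-\rho_l^{\,m}\bigr).
\end{equation}
A node has \emph{reached level $l$} if it has delivered its first $\delta(l)L$ symbols.

\begin{theorem}\label{th:main}
Consider a DSS with a linear $(n,k)$ MDS code over $GF(q)$, and let $1\le t\le n-k$. Assume that $t=1$ or that the code is GRS. For all $m,D\ge1$ there are a file size and a $t$-private scheme, linear over $GF(q)$, with the following property. Suppose that each node $j$ has reached a level $l_j\in\{0,\dots,D\}$.
\begin{enumerate}
\item[(a)] If the $n-\kappa$ smallest levels add up to at least $D$, the user can decode $X_f$.
\item[(b)] For every $b$, if the $n-\kappa-2b$ smallest levels add up to at least $D$, the user can decode $X_f$ even if up to $b$ unknown nodes send wrong symbols.
\item[(c)] A complete response has $mL/k$ symbols, and any $k$ correct complete responses determine $X_f$.
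\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:equal}
In Theorem~\ref{th:main}, let $D$ be a multiple of $\operatorname{lcm}(1,\dots,n-\kappa)$. For all $\mu\le n$ and $b\ge0$ with $\mu-2b>\kappa$, the user can decode from equal downloads from any $\mu$ nodes, up to $b$ of which are wrong, with
\begin{equation}\label{eq:cpop}
cPoP=\frac{\mu}{\mu-2b-\kappa}\left(1-\Bigl(\frac{\kappa}{\mu-2b}\Bigr)^{m}\right).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Give these nodes the level $l=D/(\mu-2b-\kappa)$ and the others level $0$. Then Theorem~\ref{th:main}(b) applies, $\rho_l=\kappa/(\mu-2b)$, and $\mu\delta(l)$ equals \eqref{eq:cpop}.
\end{IEEEproof}

The setting of \cite[Theorem~1]{TE} is $t=1$ and $b=0$. There \eqref{eq:cpop} is strictly below $\mu/(\mu-k)$ for every $m$, and no second round is used.

Now let node $j$ send $\sigma_jL$ symbols per unit of time. To state the bounds, number the nodes so that $\sigma_1\ge\dots\ge\sigma_n\ge0$, assume $\sigma_{\kappa+1}>0$, and put
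\[
\sigma_{\rm fast}=\sum_{j\le\kappa}\sigma_j,\qquad \sigma_{\rm slow}=\sum_{j>\kappa}\sigma_j .
\]
The \emph{retrieval time} $\tau(\sigma)$ of a scheme is the infimum of the $\tau$ for which $\tau\sigma$ is decodable. The scheme of Theorem~\ref{th:main} satisfies
\begin{equation}\label{eq:time}
\tau(\sigma)\le\frac{1+n/D}{\sigma_{\rm slow}}.
\end{equation}
Indeed, $\delta(l)\le l/D$, so at time $\tau$ node $j$ has reached level $\min(D,\lfloor D\tau\sigma_j\rfloor)$. When $\tau$ is the right side of \eqref{eq:time}, these levels add up to at least $D$ over $j>\kappa$.

The decoding rule of \cite{staircase,ZT} takes time $\min_{\mu>\kappa}1/((\mu-\kappa)\sigma_\mu)$. For $\sigma_{\kappa+i}=1/i$ this is $1$, whereas $\sigma_{\rm slow}=1+\frac12+\dots+\frac1{n-\kappa}$.

Let $\tau^*(\sigma)$ be the infimum of the retrieval time over all $t$-private schemes. These may be nonlinear, may have any file size, and may be designed for $\sigma$.

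\begin{theorem}\label{th:opt}
Assume that $t=1$ or $k=1$.
\begin{enumerate}
\item[(a)] No $t$-private scheme that decodes from $\mu$ nodes, up to $b$ of which are wrong, has $cPoP$ below \eqref{eq:cpop}. Here $\mu-2b>\kappa$.
\item[(b)] For all $\sigma$ as above, the scheme of Theorem~\ref{th:main} has
\[
\tau(\sigma)\le\Bigl(1+\frac nD\Bigr)\Bigl(1+\frac{\sigma_{\rm fast}}{m\,\sigma_{\rm slow}}\Bigr)\tau^*(\sigma).
\]
\item[(c)] Let $n\ge\kappa+2$ and $\sigma=(2,\dots,2,1,1,0,\dots,0)$, with $\kappa$ entries equal to $2$. Every $t$-private scheme that attains \eqref{eq:cpop} for $b=0$ by equal downloads from nodes $1,\dots,\kappa+1$ has
\[
\tau(\sigma)\ge\Bigl(1-\Bigl(\frac{\kappa}{\kappa+1}\Bigr)^m\Bigr)\Bigl(1+\frac{\kappa}{2m}\Bigr)\tau^*(\sigma).
\]
\end{enumerate}
\end{theorem}

Part (a) is known \cite{SJrobust,BUcoded,BUbyz,SZ}. We include its short proof because part (c) uses the equality case. For $D\ge m$, the factor in (b) is $1+O(1/m)$. The factor in (c) is $1+\kappa/(2m)$ up to an exponentially small term.

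\section{Rateless PIR Scheme Description}\label{sec:scheme}

Let $\K$ be the algebraic closure of $GF(q)$. We count dimensions over $\K$. The finitely many constants of the scheme will lie in finite fields $GF(q)\subseteq F\subseteq E\subset\K$.

\subsection{Levels}

For $s\in[D]$ let $N_s=s(D+\kappa s)$, and let $\cC_s\subseteq\K^{N_s}$ be an MDS code of dimension $(s-1)(D+\kappa s)$. In particular $\cC_1=\{0\}$. Consider the grid
\[
Y=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_D},\qquad N=|Y|,
\]
and the following spaces of arrays on it:
\[
R_l=\K^{N_1}\otimes\dots\otimes\K^{N_l}\otimes\cC_{l+1}\otimes\dots\otimes\cC_D .
\]
They are nested, $\{0\}=R_0\subset R_1\subset\dots\subset R_D=\K^Y$, and
\begin{equation}\label{eq:dimR}
\dim R_l=N\prod_{s>l}\frac{s-1}{s}=\frac{Nl}{D}.
\end{equation}
Each shift $x\in Y$ defines a \emph{box}
\[
Y_x=\{y\in Y:\ y_s-x_s\notin\{1,\dots,\kappa s\}\text{ for all }s\}.
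\]
Let $P_x$ be the map on $\K^Y$ that sets the entries outside $Y_x$ to zero. A file will take part only in the subqueries that lie in its box.

We use all combinations of shifts for the $m$ files, with each shift repeated $r$ times. The integer $r$ is a multiple of $k$ and is chosen in Lemma~\ref{lem:mix}. Put $\Omega=Y\times[r]$, index the subqueries by $Y\times\Omega^m$, and set
\[
L=N(rN)^m,\qquad \alpha=L/k .
\]
Let $\Pi_i$ be the diagonal $L\times L$ matrix whose entry at $(y,\omega_1,\dots,\omega_m)$ is $1$ if $y\in Y_x$, where $x$ is the first component of $\omega_i$, and is $0$ otherwise. Level $l$ corresponds to the space
\[
V_l=R_l\otimes(\K^{\Omega})^{\otimes m}\subseteq\K^L .
\]

\subsection{Queries}

The scheme has two further public ingredients. The first consists of invertible $|\Omega|\times|\Omega|$ matrices $B_1,\dots,B_n$, chosen in Lemma~\ref{lem:mix}. We let $F$ be a finite extension of $GF(q)$ over which the $B_j$, the $\cC_s$ and, if $t>1$, the $\lambda_j$ are defined. The second is an $nL\times\alpha$ matrix $\Lambda$ over a finite extension $E$ of $F$, chosen in Lemma~\ref{lem:lambda}.

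Suppose the user wants $X_f$. Let $T_j$ be the $L\times L$ matrix that acts as $B_j$ on the index $\omega_f$ and as the identity on all other indices. Then
\begin{equation}\label{eq:commute}
T_j\Pi_i=\Pi_iT_j\quad(i\ne f),\qquad T_j^TV_l=V_l .
\end{equation}
The user draws $\Gamma_1,\dots,\Gamma_m$ independently and uniformly from $GL_{nL}(F)$, and cuts $\Gamma_i\Lambda$ into $n$ blocks $U_{i,1},\dots,U_{i,n}$ of size $L\times\alpha$. For each node $j$, put
\begin{equation}\label{eq:Z}
Z_{j,i}=\begin{cases}
U_{f,j},& i=f,\\
T_j^{-1}\sum_{c=1}^t\lambda_j^{c-1}U_{i,c},& i\ne f.
\end{cases}
\end{equation}
For $t=1$ the sum is just $U_{i,1}$, and no $\lambda_j$ is needed. Define
\[
M_j=\bigl[\,\Pi_1Z_{j,1}\ \cdots\ \Pi_mZ_{j,m}\,\bigr],\qquad a_j=M_jW_j\in E^L .
\]

Fix a basis $v_1,\dots,v_L$ of $F^L$ whose first $Ll/D$ vectors span $V_l$, for every $l$. The user lists the rows $v_1^TM_j,\dots,v_L^TM_j$, followed by the rows of the $m\alpha\times m\alpha$ identity matrix, and deletes every row that lies in the span of the earlier ones. What remains is an invertible $m\alpha\times m\alpha$ matrix, and this is the query $Q_j$. Node $j$ sends the entries of $Q_jW_j$ in order.

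\subsection{Example on Scheme Construction}

\begin{example}
Take the code of Example~\ref{ex:intro}, with $t=1$ and now $D=2$. The grid has $4$ rows and $12$ columns, and a box consists of $2$ rows and $8$ columns. The space $R_2$ contains all $4\times12$ arrays. The space $R_1$ contains those whose rows lie in a $(12,6)$ MDS code.

At level $1$ a node reports $6$ combinations for each row of each copy of the grid. A row that misses the boxes of all $m$ files holds only zeros and is skipped. This happens to a fraction $2^{-m}$ of the rows, so $\delta(1)=\frac12(1-2^{-m})$. By level $2$ the node has reported every cell. A fraction $(2/3)^m$ of the cells lie in no box, so $\delta(2)=1-(2/3)^m$.

The user removes the unwanted files by applying parity checks of the storage code across the nodes. The levels $(1,1,1,1)$ and $(2,2,2,0)$ each provide $48$ checks per copy of the grid, or $L$ in all. If every $B_j$ were the identity, the checks supported outside the box of $X_f$ would read $0=0$. The matrices $B_j$ mix the boxes of $X_f$ differently at different nodes, so that all $L$ checks become useful.
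\end{example}

\section{Proof of Theorem~\ref{th:main}}

We begin with two properties of the boxes. Below, $\Ex_x$ is the average over uniform $x\in Y$.

\begin{property}\label{prop:rank}
Every subspace $\cU\subseteq R_l$ satisfies $\Ex_x\dim P_x\cU\ge(1-\rho_l)\dim\cU$.
\end{property}

\begin{property}\label{prop:cost}
The number $\delta(l)L$ is an integer, and the first $\delta(l)L$ symbols from node $j$ determine $v^Ta_j$ for all $v\in V_l$.
\end{property}

\begin{IEEEproof}
Both are trivial for $l=0$, so let $l\ge1$. Cut $Y$ into \emph{slices} by fixing $(y_1,\dots,y_l)$. Then $R_l$ is a direct sum of copies of $\cC_{l+1}\otimes\dots\otimes\cC_D$, one supported on each slice. The $s$-th side of a box has $s(D+\kappa(s-1))$ elements. Hence a given slice meets $Y_x$ with probability
\begin{equation}\label{eq:hit}
\prod_{s=1}^l\frac{D+\kappa(s-1)}{D+\kappa s}=\frac{D}{D+\kappa l}=1-\rho_l .
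\end{equation}
The $s$-th side has $\dim\cC_s+D$ elements, so restriction to it is injective on $\cC_s$. Therefore $P_x$ is injective on the summand of each slice that meets $Y_x$, and is zero on the other summands.

Take a basis of $R_l$ made of bases of the summands, and choose $\dim\cU$ coordinates onto which $\cU$ projects bijectively. Then $\dim P_x\cU$ is at least the number of chosen coordinates whose slice meets $Y_x$. Averaging gives Property~\ref{prop:rank}.

Let $\Pi$ be the coordinate projection onto the union of the supports of $\Pi_1,\dots,\Pi_m$. By \eqref{eq:hit}, a given slice meets at least one of the $m$ boxes for a fraction $1-\rho_l^m$ of the tuples $(\omega_1,\dots,\omega_m)$. So
\[
\dim\Pi V_l=(1-\rho_l^m)\dim V_l=\delta(l)L.
\]
Since $M_j=\Pi M_j$, the rows $v^TM_j$ with $v\in V_l$ span a space of at most this dimension. By construction, $Q_j$ begins with a basis of that space. It has enough rows, since $\delta(l)=(\rho_l+\dots+\rho_l^m)/\kappa\le m/k$. This gives Property~\ref{prop:cost}.
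\end{IEEEproof}

The case $l=D$ of \eqref{eq:hit} also shows that
\begin{equation}\label{eq:rankPi}
\operatorname{rank}\Pi_i=\frac{L}{\kappa+1}\le\alpha .
\end{equation}

\subsection{Removing the unwanted files}

Call $\mathbf l=(l_1,\dots,l_n)$ \emph{tight} if its $n-\kappa$ smallest entries add up to exactly $D$. Lowering one entry by $1$ lowers this sum by at most $1$. So it suffices to prove part (a) for the finitely many tight vectors. When discussing one of them, we number the nodes so that $l_1\ge\dots\ge l_n$.

Let $\cG\subseteq\K^n$ be the span of the vectors $(\lambda_j^{c-1}w^Tg_j)_{j\in[n]}$, for $c\in[t]$ and $w\in\K^k$. If $t=1$, this is the storage code. Otherwise it is a GRS code of dimension $k+t-1$. In both cases $\cG$ is an $(n,\kappa)$ MDS code, so $\cG^\perp$ is MDS with minimum distance $\kappa+1$.

A \emph{check} is a tuple $z=(z_1,\dots,z_n)$ of arrays in $\K^Y$ such that $(z_1(y),\dots,z_n(y))\in\cG^\perp$ for all $y\in Y$. Let $\cZ$ be the space of checks with $z_j\in R_{l_j}$ for all $j$. The components $z_j\in R_{l_j}$ with $j>\kappa$ can be chosen freely. The other components are fixed linear combinations of them, so they lie in $R_{l_{\kappa+1}}$ and meet their constraints. By \eqref{eq:dimR} and tightness, $\dim\cZ=N$.

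By \eqref{eq:commute} and \eqref{eq:Z},
\[
T_ja_j=T_j\Pi_fU_{f,j}X_fg_j+\sum_{i\ne f}\sum_{c=1}^t\lambda_j^{c-1}\Pi_iU_{i,c}X_ig_j .
\]
Each coordinate of the double sum, as $j$ varies, is a codeword of $\cG$. Hence every $z\in\cZ\otimes(\K^\Omega)^{\otimes m}$, with components $z_j\in V_{l_j}$, satisfies
\begin{equation}\label{eq:check}
\sum_{j=1}^n(T_j^Tz_j)^Ta_j=\sum_{j=1}^n(\Pi_fT_j^Tz_j)^TU_{f,j}X_fg_j .
\end{equation}
The user knows the left side, by \eqref{eq:commute} and Property~\ref{prop:cost}. The space of such $z$ has dimension $L$. We thus have $L$ equations in the $L$ symbols of $X_f$, and it remains to make them independent.

\subsection{A dimension inequality}

Write $\pi_j(z)=z_j$. The next lemma says that, on average, no space of checks loses dimension when its components are cut down to a box and counted separately.

\begin{lemma}\label{lem:key}
Let $\mathbf l$ be tight. Every subspace $\cS\subseteq\cZ$ satisfies
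\[
\sum_{j=1}^n\Ex_x\dim P_x\pi_j\cS\ \ge\ \dim\cS .
\]
\end{lemma}

\begin{IEEEproof}
For any space $\cS'$ of checks, not necessarily inside $\cZ$, define
\[
\cS'_j=\{z\in\cS':z_{j+1}=\dots=z_n=0\}
\]
and $\eta_j(\cS')=\dim\pi_j\cS'_j$. A check with at most $\kappa$ nonzero components is zero. So $\cS'_\kappa=\{0\}$, and $\dim\cS'_u=\sum_{\kappa<j\le u}\eta_j(\cS')$ for $u>\kappa$.

Fix $u$ with $\kappa<u\le n$. For the same reason, an element of $\cS'_u$ is determined by any $u-\kappa$ of its first $u$ components. Thus $\dim\cS'_u\le\sum_{j\in I}\dim\pi_j\cS'$ for every $I\subseteq[u]$ of size $u-\kappa$. Averaging over $I$ gives
\[
\sum_{j\le u}\dim\pi_j\cS'\ge\frac{u}{u-\kappa}\sum_{\kappa<j\le u}\eta_j(\cS').
\]
For $j>u$ we use $\dim\pi_j\cS'\ge\eta_j(\cS')$, and obtain
\[
\sum_{j=1}^n\dim\pi_j\cS'\ge\sum_{j>\kappa}\eta_j(\cS')+\frac{\kappa}{u-\kappa}\sum_{\kappa<j\le u}\eta_j(\cS').
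\]
Give this inequality the weight $(u-\kappa)(l_u-l_{u+1})/D$, where $l_{n+1}=0$. The weights are nonnegative, and their sum is $\sum_{j>\kappa}l_j/D=1$. In the weighted sum, the coefficient of $\eta_j(\cS')$ is $1+\kappa l_j/D=1/(1-\rho_{l_j})$. Therefore
\begin{equation}\label{eq:weighted}
\sum_{j=1}^n\dim\pi_j\cS'\ge\sum_{j>\kappa}\frac{\eta_j(\cS')}{1-\rho_{l_j}} .
\end{equation}

Apply $P_x$ to every component of every element of $\cS$. The result $P_x\cS$ is again a space of checks, and $P_x(\cS_j)\subseteq(P_x\cS)_j$. Since $\pi_j\cS_j\subseteq R_{l_j}$, Property~\ref{prop:rank} gives
\[
\Ex_x\,\eta_j(P_x\cS)\ge\Ex_x\dim P_x\pi_j\cS_j\ge(1-\rho_{l_j})\,\eta_j(\cS).
\]
Now average \eqref{eq:weighted} over $\cS'=P_x\cS$. The right side becomes at least $\sum_{j>\kappa}\eta_j(\cS)=\dim\cS$.
\end{IEEEproof}

\subsection{Choice of the coefficients}

We use the following known analogue of Hall's marriage theorem. For a space $\cB$ of linear maps, $\cB(\cU)$ denotes the span of the images of $\cU$ under these maps.

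\begin{lemma}[see \cite{IQS}]\label{lem:hall}
Let $\cB$ be a linear space of linear maps $H\to H'$ between finite-dimensional spaces over $\K$. Suppose that $\dim\cB(\cU)\ge\dim\cU$ for every subspace $\cU\subseteq H$. Then, for some $r\ge1$, the space $\cB\otimes\K^{r\times r}$ contains an injective map $H\otimes\K^r\to H'\otimes\K^r$.
\end{lemma}

For $\dim H=\dim H'$ this is the full-rank case of \cite[Theorem~1.5]{IQS}, which holds in every characteristic. Otherwise $\dim H<\dim H'$, and we add a summand $H''$ to $H$ to equalize the dimensions. Let $\cB'$ consist of all maps $H\oplus H''\to H'$ whose restriction to $H$ is in $\cB$. If $\cU\not\subseteq H$, then $\cB'(\cU)=H'$. So the square case applies to $\cB'$, and we restrict the resulting map. By taking direct sums, the conclusion also holds for every multiple of $r$.

\begin{lemma}\label{lem:mix}
There are a multiple $r$ of $k$ and invertible matrices $B_1,\dots,B_n$, all independent of $m$, such that for every $f$ and every tight $\mathbf l$ the map
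\begin{equation}\label{eq:inj}
z\longmapsto\bigl(\Pi_fT_j^Tz_j\bigr)_{j\in[n]}
\end{equation}
is injective on $\cZ\otimes(\K^\Omega)^{\otimes m}$.
\end{lemma}

\begin{IEEEproof}
Fix a tight $\mathbf l$. Let $B_{j,x}$ be the $r\times|\Omega|$ matrix formed by the rows of $B_j^T$ indexed by $\{x\}\times[r]$. The map \eqref{eq:inj} is the identity on the indices $\omega_i$ with $i\ne f$, tensored with the map $\Phi$ on $\cZ\otimes\K^\Omega$ given by
\[
\Phi(z\otimes w)=\bigl(P_xz_j\otimes B_{j,x}w\bigr)_{j\in[n],\,x\in Y}.
\]
So we need $\Phi$ to be injective.

Let $H=\cZ\otimes\K^Y$, and view its elements as families $(z^{x'})_{x'\in Y}$ of members of $\cZ$. Let $H'$ be a direct sum of copies of $\K^Y$ indexed by $(j,x)\in[n]\times Y$. Let $\beta_{j,x,x'}:H\to H'$ place $P_x\pi_j(z^{x'})$ in the summand $(j,x)$ and zero elsewhere, and let $\cB$ be the span of these maps. An element of $\cB\otimes\K^{r\times r}$ has the form $\sum\beta_{j,x,x'}\otimes C_{j,x,x'}$. It equals the map $\Phi$ for which $B_{j,x}$ consists of the blocks $C_{j,x,x'}$, $x'\in Y$.

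Given a subspace $\cU\subseteq H$, let $\cS\subseteq\cZ$ be the span of all members $z^{x'}$ of all families in $\cU$. Then $\dim\cU\le N\dim\cS$ and $\cB(\cU)=\bigoplus_{j,x}P_x\pi_j\cS$. By Lemma~\ref{lem:key},
\[
\dim\cB(\cU)=N\sum_j\Ex_x\dim P_x\pi_j\cS\ge\dim\cU .
\]
Lemma~\ref{lem:hall} now gives an $r$ and matrices $B_j$ for which $\Phi$ is injective.

Take a common multiple $r$ of $k$ and of the values found for all tight vectors. For each tight vector, some maximal minor of $\Phi$ is a nonzero polynomial in the entries of $B_1,\dots,B_n$. Multiply these minors and the polynomials $\det B_j$. Since $\K$ is infinite, the product is nonzero at some point.
\end{IEEEproof}

This fixes $r$, the $B_j$ and the finite field $F$. The user's randomness lives over $F$, while $\Lambda$ may use a larger field. This allows one $\Lambda$ to work for every outcome of the randomness.

\begin{lemma}\label{lem:lambda}
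There is a matrix $\Lambda$ over a finite extension $E$ of $F$ such that the equations \eqref{eq:check} determine $X_f$ for every $f$, every tight $\mathbf l$ and every $\Gamma_f\in GL_{nL}(F)$.
\end{lemma}

\begin{IEEEproof}
Fix $f$ and $\mathbf l$. The space $\cZ\otimes(\K^\Omega)^{\otimes m}$ has a basis over $F$. Write its images under \eqref{eq:inj} as the rows of a matrix $\Psi=[\Psi_1\ \cdots\ \Psi_n]\in F^{L\times nL}$. By Lemma~\ref{lem:mix}, $\Psi$ has rank $L$. For an $nL\times\alpha$ matrix $U$ with blocks $U_1,\dots,U_n$, let $\Delta_{f,\mathbf l}(U)$ be the determinant of the linear map
\begin{equation}\label{eq:map}
X\longmapsto\sum_{j=1}^n\Psi_jU_jXg_j
\end{equation}
from $\K^{\alpha\times k}$ to $\K^L$. The equations \eqref{eq:check} determine $X_f$ if $\Delta_{f,\mathbf l}(\Gamma_f\Lambda)\ne0$.

We show that $\Delta_{f,\mathbf l}$ is a nonzero polynomial by a cyclic assignment, as in \cite[Lemma~III.2]{SZ}. Choose $L=k\alpha$ independent columns of $\Psi$. By \eqref{eq:rankPi}, at most $\alpha$ of them lie in any one block $\Psi_j$. List them block by block and label them $1,\dots,\alpha,1,\dots,\alpha,\dots$ in turn. Each label then occurs in $k$ different blocks. If a chosen column of $\Psi_j$ has label $s$, let the matching row of $U_j$ be the $s$-th unit vector. Set all other rows to zero. For this $U$, the value of \eqref{eq:map} reveals $k$ distinct coded symbols of every row of $X$. It therefore determines $X$, by the MDS property.

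For each invertible $\Gamma$, the polynomial $\Lambda\mapsto\Delta_{f,\mathbf l}(\Gamma\Lambda)$ is thus nonzero. There are finitely many triples $(f,\mathbf l,\Gamma)$ with $\Gamma\in GL_{nL}(F)$. Choose $\Lambda$ over $\K$ at which the product of all these polynomials is nonzero, and let $E$ be generated over $F$ by its entries.
\end{IEEEproof}

\subsection{Decodability and privacy}

\noindent{\em Decodability:}
Lemma~\ref{lem:lambda} proves part (a). For part (b), suppose that two databases both explain the received symbols, each with at most $b$ wrong nodes. Their correct responses then agree, as far as received, outside a set of at most $2b$ nodes. Replace the levels of these nodes by $0$. Any $n-\kappa$ of the new levels include at least $n-\kappa-2b$ unchanged ones, so they add up to at least $D$. By part (a), the two databases have the same $X_f$. Part (c) holds because each $Q_j$ is invertible and the storage code is MDS. The responses are linear over $E$, hence over $GF(q)$.

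\noindent{\em Privacy:}
Fix a set $J$ of $t$ nodes and a file $i$. By \eqref{eq:Z}, stacking the $Z_{j,i}$ for $j\in J$ gives $G\Gamma_i\Lambda$ for a fixed matrix $G\in F^{tL\times nL}$ of rank $tL$. Indeed, for $i=f$ the matrix $G$ selects $t$ blocks. For $i\ne f$, its first $tL$ columns form the product of $\operatorname{diag}(T_j^{-1})_{j\in J}$ and the invertible block Vandermonde matrix $(\lambda_j^{c-1}I_L)_{j\in J,\,c\in[t]}$.

In both cases $G\Gamma_i$ is uniform over the $tL\times nL$ matrices of rank $tL$ over $F$. These matrices are independent for different $i$. So the joint distribution of $(Z_{j,i})_{j\in J,\,i\in[m]}$ does not depend on $f$. Each $Q_j$ is obtained from $(Z_{j,i})_{i\in[m]}$ by a rule that does not involve $f$, and the scheme is $t$-private. The stopping rule does not involve $f$ either. This completes the proof of Theorem~\ref{th:main}.

\section{Proof of Theorem~\ref{th:opt}}

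We use the file-by-file entropy argument of \cite{SJrobust,BUcoded,BUasym}. Fix a $t$-private scheme and a decodable profile $d$. Let $A_j$ be the symbols received from node $j$. Entropy is measured in units of one file, so $H(A_j)\le d_j$. Write $X_{>s}$ for $(X_{s+1},\dots,X_m)$. For a set $J$ of $\kappa$ nodes and $0\le s\le m$, put
\[
h_J(s)=H(A_J\mid Q,X_{>s}).
\]
In particular $h_J(0)=0$.

This quantity does not depend on $f$. Since $Q$ is independent of the files, $h_J(s)$ is the mean of a fixed function of $(Q_j)_{j\in J}$. If $k=1$, then $|J|=t$ and privacy applies directly. If $t=1$, then $|J|=k$, and the contents of these $k$ nodes are independent given $X_{>s}$. The function is then a sum of terms that each involve one query, and privacy applies to each term.

Taking $f=s$, decodability gives, for every $J$,
\begin{align}
H(A_{[n]}\mid Q,X_{>s})&=1+H(A_{[n]}\mid Q,X_{>s-1})\notag\\
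&\ge1+h_J(s-1).\label{eq:rec}
\end{align}
The case $s=m$ yields
\begin{equation}\label{eq:total}
\sum_jd_j\ge1+h_J(m-1).
\end{equation}

\noindent{\em Part (a):}
First let $b=0$. Let $d$ be supported on $\mu$ nodes, and put $p=\kappa/\mu$. Let $\bar h(s)$ be the average of $h_J(s)$ over the $\kappa$-subsets $J$ of these nodes. By Han's inequality \cite[Sec.~17.6]{CT}, the average joint entropy of $\kappa$ out of $\mu$ random variables is at least $\kappa/\mu$ times their total joint entropy. With \eqref{eq:rec} this gives $\bar h(s)\ge p(1+\bar h(s-1))$. Hence
\begin{equation}\label{eq:hbar}
1+\bar h(m-1)\ge\sum_{s=0}^{m-1}p^s=\frac{\mu(1-p^m)}{\mu-\kappa},
\end{equation}
and \eqref{eq:total} gives the bound.

If $b$ wrong nodes can be corrected, the profile stays decodable after any $2b$ nodes are deleted. Otherwise, two databases with different $X_f$ would give the same symbols outside these nodes, and errors at $b$ nodes could confuse them. Deleting the $2b$ largest downloads leaves at most a fraction $(\mu-2b)/\mu$ of the total. The bound for $\mu-2b$ correct nodes now gives \eqref{eq:cpop}.

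\noindent{\em Part (b):}
The left side of \eqref{eq:rec} is at most $h_J(s)+\sum_{j\notin J}d_j$. Sum over $s=1,\dots,m$ and use $h_J(m)\le\sum_{j\in J}d_j$. This gives
\[
\sum_{j\notin J}d_j+\frac1m\sum_{j\in J}d_j\ge1 .
\]
With $J=[\kappa]$ and $d=\tau\sigma$, we get $\tau^*(\sigma)\ge1/(\sigma_{\rm slow}+\sigma_{\rm fast}/m)$. Combine this with \eqref{eq:time}.

\noindent{\em Part (c):}
Put $d^*=1-(\kappa/(\kappa+1))^m$. By assumption, the profile with $d^*$ on each of the first $\kappa+1$ nodes is decodable. By \eqref{eq:total}, every $\kappa$-subset $J$ of these nodes has $1+h_J(m-1)\le(\kappa+1)d^*$. By \eqref{eq:hbar}, the reverse inequality holds on average. So equality holds for each $J$, and in particular for $J=[\kappa]$.

Suppose that $\tau\sigma$ is decodable for some $\tau<d^*/2$. Then so is the larger profile $(d^*,\dots,d^*,\tau,\tau,0,\dots,0)$, which has $\kappa$ entries equal to $d^*$. The nodes in $[\kappa]$ deliver the same symbols as before, so $h_{[\kappa]}(m-1)$ is unchanged. Now \eqref{eq:total} gives $\kappa d^*+2\tau\ge(\kappa+1)d^*$, a contradiction. Thus $\tau(\sigma)\ge d^*/2$.

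A user who knows $\sigma$ can proceed as follows. Set aside a fraction $\varepsilon=\kappa/(2m+\kappa)$ of the rows of every file. Download these rows of all $m$ files from the first $\kappa\ge k$ nodes, spreading the load evenly. Each of these nodes sends $m\varepsilon/\kappa=m/(2m+\kappa)$ times the file size. Retrieve the remaining rows of $X_f$ by Theorem~\ref{th:main}, with $D=2$ and the first $\kappa+2$ nodes at level $1$. This costs each of them at most $(1-\varepsilon)/2=m/(2m+\kappa)$. The first $\kappa$ nodes have speed $2$, so $\tau^*(\sigma)\le m/(2m+\kappa)$. Dividing the two bounds proves (c).

\section{Conclusion}

We gave a one-round PIR scheme on coded data that decodes from partial responses of unequal lengths. It covers all linear MDS codes without collusion, and GRS codes with collusion. If $t=1$ or $k=1$, its download is exactly optimal for every number $\mu>\kappa$ of equally fast nodes, and its loss for unequal speeds has the smallest order in $m$ compatible with that. Explicit coefficients, smaller file sizes, and the best finite-$m$ cost for $k,t\ge2$ are left open.

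\end{document}
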